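\documentclass[a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\newcommand{\floor}[1]{\left\lfloor #1 \right\rfloor}
\newcommand{\boole}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sred}{\mathbf{E}}

\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment*{proof}{\begin{trivlist}\item[]
\noindent\textbf{Proof:}}{$\Box$\par\end{trivlist}}
\newenvironment*{proof*}[1]{\begin{trivlist}\item[]
\noindent\textbf{Proof of #1:}}{$\Box$\par\end{trivlist}}

\title{On the Maximal Block Information \\ of Hidden Markov Processes \\
  with a Given Hidden State Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We consider stationary hidden Markov processes over $D\ge 2$ symbols
  whose hidden state has an arbitrary prescribed distribution $\pi$
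  with a countably infinite support. Let
  $\Phi(t)=\sum_j\pi_j\min\{-\log\pi_j,t\}$. We show that the largest
  possible mutual information between two adjacent blocks of length
  $n$ equals $\Phi(n\log D)$ up to an absolute additive constant. The
  same is true of the mutual information between the whole past and
  the next $n$ symbols, and in this case one unifilar mixing process
  is extremal for all $n$ at once. Moreover, up to an error
  $o(\log n)$, the possible growth laws of the latter quantity are
  exactly the nonnegative concave functions lying below the
  bound. For a family of heavy-tailed distributions for which only the
  order of growth was known, we obtain the optimal constants.
  \\[1em]
  \textbf{Key words}: hidden Markov processes, mutual information,
  excess entropy
\end{abstract}

\section{Introduction}
\label{secIntro}

Excess entropy, the mutual information between the past and the future
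of a stationary process, measures how much the process remembers. When
it is infinite, the object of interest is the rate at which the
information between two adjacent blocks grows with their
length. Hilberg \cite{Hilberg90} conjectured a power law of this kind
for natural language, and such laws have been proposed as a signature
of complex systems \cite{Bialek01,CrutchfieldFeldman03}. A recent
overview of the known examples can be found in \cite{Debowski23}.

For hidden Markov processes, excess entropy cannot exceed the entropy
of the hidden state, so it can diverge only if there are infinitely
many states. Travers and Crutchfield \cite{TraversCrutchfield11} showed
that it does diverge for some processes with a finite alphabet and
countably many states, including an ergodic one. The work closest to
ours is that of D\k{e}bowski \cite{Debowski14}. He assumed that the
hidden states form groups of polynomial size, the $m$-th group having
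probability proportional to $1/(m\log^\alpha m)$. He proved that the
block mutual information is then $O(n^{2-\alpha})$ for
$\alpha\in(1,2)$ and $O(\log n)$ for $\alpha=2$, and he attained these
orders for particular group sizes. Later, Marzen and Crutchfield
\cite{MarzenCrutchfield14,MarzenCrutchfield15} computed information
measures of renewal processes, whose hidden state counts the time since
the last event. D\k{e}bowski \cite{Debowski20} obtained power laws for
algorithmic information from countable-state sources that consult a
fixed random sequence.

In this paper we keep the setting of
\cite{TraversCrutchfield11,Debowski14}, namely, a finite alphabet and a
stationary hidden chain with countably many states. We ask how much
information can pass from the past to the future when the distribution
of the hidden state is prescribed and everything else is free. We
answer this question for every distribution and every block length,
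with an error of a bounded number of bits. We also describe, with an
error $o(\log n)$, all slower growth laws of the information between
the past and a future block that the distribution permits. Thus the
theorem of \cite{Debowski14} is strengthened in three respects: the
assumption on the distribution is removed, the order of magnitude is
replaced by the value up to an additive constant, and the bound is
shown to be the only constraint besides concavity, to the stated
accuracy.

The upper bound is a short information-spectrum argument, in the spirit
of \cite{Han03}, which refines the truncation used in
\cite{Debowski14}. The main work lies in the constructions. All of them
use a variant of the classical renewal chain whose states carry
randomly chosen labels. Section \ref{secResults} states the results and
Section \ref{secProofs} proves them.

\section{Results}
\label{secResults}

Let $\pi$ be a probability distribution with a countably infinite
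support. We number its atoms so that $\pi_1\ge\pi_2\ge\dots>0$, which
implies $\pi_j\le 1/j$. Let $\mathbb{X}=\{0,1,\dots,D-1\}$, where
$D\ge 2$. A \emph{$(\pi,D)$-process} is a process
\begin{align}
  X_i=f(Y_i), \qquad i\in\mathbb{Z},
\end{align}
where $(Y_i)_{i\in\mathbb{Z}}$ is a stationary Markov chain with
$P(Y_i=j)=\pi_j$ and $f:\{1,2,\dots\}\to\mathbb{X}$ is a function,
called the labeling. The process is \emph{unifilar} if $Y_{i+1}$ is a
function of $(Y_i,X_{i+1})$. We write $\log$ for the binary logarithm,
$d:=\log D$, and $X_k^l:=(X_k,\dots,X_l)$.

Let $h=\lim_n H(X_1^n)/n$ be the entropy rate. We will study two
quantities,
\begin{align}
  E(n)&:=I(X_{-n+1}^0;X_1^n),
  \\
  G(n)&:=\lim_{m\to\infty}I(X_{-m+1}^0;X_1^n)=H(X_1^n)-nh.
\end{align}
Both increase to the excess entropy. By stationarity, $G$ is concave,
$G(0)=0$, $G(n)=o(n)$, and
\begin{align}
  \label{EG}
  E(n)=2G(n)-G(2n)\le G(n).
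\end{align}
The role of the hidden distribution is expressed by its truncated
entropy
\begin{align}
  \Phi(t):=\sum_{j=1}^\infty\pi_j\min\{-\log\pi_j,\,t\}, \qquad t\ge 0.
\end{align}
This function is concave and increases from $0$ to $H(Y_0)$. We have
$\Phi(t+1)\le\Phi(t)+1$, $\Phi(ct)\le c\Phi(t)$ for $c\ge 1$, and
$\Phi(t)=o(t)$ by dominated convergence.

\begin{theorem}
  \label{theoUpper}
  Every $(\pi,D)$-process satisfies, for all $n\ge 1$,
  \begin{align}
    \label{Upper}
    E(n)\le G(n)\le\Phi(nd)+c_0, \qquad c_0:=\frac{\log e}{e}<0.54.
  \end{align}
\end{theorem}

It is not evident that this bound can be approached for a given $\pi$,
since stationarity restricts the possible transitions and the atoms of
$\pi$ may have arbitrarily irregular sizes. It turns out that one
family of chains serves all distributions.

\begin{example}[Labeled Ladder]
  \label{exLadder}
  Call a state $j\ge 3$ a descent if $\pi_j>\pi_{j+1}$. There are
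  infinitely many descents. A labeling $f$ is \emph{admissible} if
  $(f(1),f(2),f(3))=(0,1,0)$, if $f(j+1)=0$ for some descent $j$, and
  if $f(j+1)\ne 0$ for another one. For such a labeling, the number
  \begin{align*}
    u:=\sum_{j\ge 3}(\pi_j-\pi_{j+1})\boole{f(j+1)\ne 0}
  \end{align*}
  satisfies $0<u<\pi_3$. From state $1$ the chain moves to $2$ with
  probability $u/\pi_1$ and otherwise stays. From a state $j\ge 2$ it
  moves as follows:
  \begin{align}
    j\to
    \begin{cases}
      j+1 & \text{with probability } \pi_{j+1}/\pi_j,
      \\
      2 & \text{with the remaining probability, if } f(j+1)=0,
      \\
      1 & \text{with the remaining probability, if } f(j+1)\ne 0.
    \end{cases}
  \end{align}
  Under $\pi$, the mass entering state $1$ is $(\pi_1-u)+u$, the mass
  entering state $2$ is $u+(\pi_2-u)$, and the mass entering $j\ge 3$
  is $\pi_j$. Hence $\pi$ is stationary. The chain is irreducible
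  because $u>0$ and aperiodic because $u<\pi_1$, so the process is
  mixing. It is also unifilar, since the two possible successors of
  any state have different labels. We call this $(\pi,D)$-process a
  \emph{ladder process}.
\end{example}

While the chain climbs, it reads out the sequence of labels. If this
sequence looks random, a block of observations reveals nearly as much
about the height as its length allows. This leads to our main result.

\begin{theorem}
  \label{theoLower}
  Let $\pi$ and $D\ge 2$ be arbitrary.
  \begin{enumerate}
  \item[(i)] There is a ladder process such that
    $G(n)\ge\Phi(nd)-19$ for all $n\ge 1$.
  \item[(ii)] For each $n\ge 1$ there is a ladder process such that
    $E(n)\ge\Phi(nd)-46$.
  \end{enumerate}
\end{theorem}

Consequently, the suprema of $E(n)$ and of $G(n)$ over all
$(\pi,D)$-processes are both equal to $\Phi(nd)$ up to a constant that
depends on none of $\pi$, $D$, and $n$. Requiring unifilarity and
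mixing does not change this. In particular, the necessary condition
$H(Y_0)=\infty$ is also sufficient for $\pi$ to be the hidden
distribution of a binary process with infinite excess entropy.

The next theorem describes what can happen below the bound. From now
on, constants in $O(\cdot)$ may depend on the distribution, the
alphabet, and the process, and the estimates concern $n\ge 2$.

\begin{theorem}
  \label{theoAll}
  Let $\pi$ and $D\ge 2$ be arbitrary. For every concave function
  $g:[0,\infty)\to[0,\infty)$ such that $g(t)\le\Phi(td)$ for all $t$,
  there is a ladder process with
  \begin{align}
    \label{All}
    |G(n)-g(n)|=O(\Phi(\log n))=o(\log n).
  \end{align}
  Conversely, for every $(\pi,D)$-process there is such a function $g$
  with $|G(n)-g(n)|\le c_0$ for all $n$.
\end{theorem}

Let us now specialize to the distributions of \cite{Debowski14}. For
each $m\ge 2$ there are $r(m)$ states, each of probability
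\begin{align}
  \label{Family}
  \frac{C}{r(m)\,m\log^\alpha m},
\end{align}
where $\alpha\in(1,2]$ and $C$ is the normalizing constant.

\begin{proposition}
  \label{theoFamily}
  Let $\pi$ be given by (\ref{Family}), where $r(m)$ is bounded above
  and below by positive multiples of $m^p\log^{p'}m$ for some $p\ge 0$
  and $p'\in\mathbb{R}$.
  \begin{enumerate}
  \item[(i)] Let $\alpha<2$, $\beta:=2-\alpha$, and
    \begin{align*}
      A:=\frac{C\ln 2}{\beta(1-\beta)}\,(1+p)^{1-\beta}d^{\beta}.
    \end{align*}
    Every $(\pi,D)$-process satisfies
    \begin{align}
      \label{FamilyBounds}
      E(n)\le An^\beta+O(1), \qquad
      \liminf_{n\to\infty}\frac{E(n)}{n^\beta}\le(2-2^\beta)A.
    \end{align}
    Both constants are optimal: one ladder process has
    $\limsup_n E(n)/n^\beta=A$ and another has
    $E(n)=(2-2^\beta)An^\beta+O(1)$.
  \item[(ii)] Let $\alpha=2$ and $A:=(1+p)C\ln 2$. Every
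    $(\pi,D)$-process satisfies $E(n)\le A\ln n+O(1)$, and some ladder
    process has $E(n)=A\ln n+O(1)$.
  \end{enumerate}
  The upper bounds remain true if we only assume $r(m)=O(m^p)$.
\end{proposition}

The second bound in (\ref{FamilyBounds}) shows that the process in
Theorem \ref{theoLower}(ii) must in general depend on $n$. For these
distributions, the error in (\ref{All}) is $O(\log^\beta n)$ if
$\alpha<2$ and $O(\log\log n)$ if $\alpha=2$.

We close with the limitations of these results. The constants $19$ and
$46$ have not been optimized, and the labelings are obtained by random
choice rather than explicitly. Theorem \ref{theoAll} does not
distinguish between functions $g$ that differ by $O(\Phi(\log n))$. We
do not know whether this error can always be made bounded, as it is for
the maximal function by Theorem \ref{theoLower}(i).

\section{Proofs}
\label{secProofs}

We start with two lemmas on general processes. The first one applies in
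particular to the entropy of a function of $Y_0$.

\begin{lemma}
  \label{lemSpectrum}
  If a random variable $V$ takes at most $M$ values then
  $I(Y_0;V)\le\Phi(\log M)+c_0$.
\end{lemma}
\begin{proof}
  Put $x_v=MP(V=v)$ and $\log^+x=\max\{\log x,0\}$. For pairs $(j,v)$
  of positive probability,
  \begin{align*}
    \log\frac{P(Y_0=j,V=v)}{\pi_jP(V=v)}
    &\le\min\{-\log\pi_j,\,-\log P(V=v)\}
    \\
    &\le\min\{-\log\pi_j,\,\log M\}+\log^+(1/x_v).
  \end{align*}
  The first term has expectation $\Phi(\log M)$. The second has
  expectation $M^{-1}\sum_v x_v\log^+(1/x_v)\le c_0$.
\end{proof}

\begin{proof*}{Theorem \ref{theoUpper}}
  The past and the future are conditionally independent given $Y_0$,
  so $G(n)\le I(Y_0;X_1^n)$. It remains to use (\ref{EG}) and Lemma
  \ref{lemSpectrum} with $M=D^n$.
\end{proof*}

The next lemma rests on the entropy rate formula for unifilar
processes. This formula is classical for finitely many states, and in
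\cite{TraversCrutchfield11} it was proved for countably many states
under a synchronization assumption. Lemma \ref{lemSpectrum} makes that
assumption unnecessary.

\begin{lemma}
  \label{lemUnifilar}
  For a unifilar $(\pi,D)$-process we have $G(n)=I(Y_0;X_1^n)$.
  Moreover, let $Z$ be a finitely valued function of $Y_0$ and let $U$
  be a discrete random variable.
  \begin{enumerate}
  \item[(a)] If $Z$ is a function of $(X_1^n,U)$ then
    $G(n)\ge H(Z)-H(U)$.
  \item[(b)] If each value of $(Z,U)$ determines $Y_0$ or determines
    $X_1^n$ then $G(n)\le H(Z)+H(U)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Variables $(Y_0,X_1^i)$ and $Y_0^i$ determine each other. Hence
  $H(X_{i+1}|Y_0,X_1^i)=H(X_1|Y_0)$ and
  \begin{align*}
    H(X_1^n)=I(Y_0;X_1^n)+nH(X_1|Y_0).
  \end{align*}
  By Lemma \ref{lemSpectrum}, $I(Y_0;X_1^n)=o(n)$. Thus $h=H(X_1|Y_0)$
  and the first claim follows. In case (a) we have
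  $I(Y_0;X_1^n)\ge H(Z)-H(Z|X_1^n)\ge H(Z)-H(U)$. In case (b) we have
  $I(Y_0;X_1^n|Z,U)=0$, so $I(Y_0;X_1^n)\le H(Z,U)$.
\end{proof}

Now we turn to ladder processes. Define the window after state $j$ and
the time of the first interruption of the climb,
\begin{align*}
  W_n(j):=(f(j+1),\dots,f(j+n)), \qquad
  \tau:=\min\{i\ge 1:Y_i\ne Y_0+i\}.
\end{align*}
If $\tau>n$ then $X_1^n=W_n(Y_0)$. For $j\ge 2$, whatever the labeling,
\begin{align}
  \label{Fall}
  P(Y_0=j,\,\tau\le m)=\pi_j-\pi_{j+m}, \qquad
  P(Y_0\ge j,\,\tau\le m)\le m\pi_j\le m/j,
\end{align}
where the second formula follows by summing the first.

Let $m_j:=\lceil\log_D(1/\pi_j)\rceil$ and $w_j:=W_{m_j}(j)$. The
lengths $m_j$ are nondecreasing and satisfy $\sum_jD^{-m_j}\le 1$. For
$j\ge 3$, let $R_j$ be the number of $k\in\{3,\dots,j\}$ such that
$w_k$ is a prefix of $w_j$. Further, put
\begin{align*}
  \Lambda_n&:=\{j\ge 3:\pi_j<D^{-n}\},
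  &
  q_n&:=\sum_{j\in\Lambda_n}\pi_j,
  \\
  Q_n(w)&:=\sum_{j\in\Lambda_n}\pi_j\boole{W_n(j)=w},
  &
  S_n&:=D^n\sum_{w\in\mathbb{X}^n}Q_n(w)^2-q_n^2.
\end{align*}
By the Cauchy--Schwarz inequality, $S_n\ge 0$.

\begin{lemma}
  \label{lemDecode}
  Every ladder process satisfies $G(n)\ge\Phi(nd)-14-\delta_n$, where
  \begin{align*}
    \delta_n:=\sum_{j\ge 3,\;j\notin\Lambda_n}\pi_jR_j+S_n\log e.
  \end{align*}
\end{lemma}
\begin{proof}
  Let $Z$ be the word $W_n(Y_0)$ if $Y_0\in\Lambda_n$ and the number
  $Y_0$ otherwise. Since $\log x\le(x-1)\log e$ and $q_n\ge q_n^2$, we
  obtain
  \begin{align}
    H(Z)
    &=-\sum_{j\notin\Lambda_n}\pi_j\log\pi_j+q_nnd
      -\sum_wQ_n(w)\log\bigl(D^nQ_n(w)\bigr)
    \nonumber\\
    &\ge\Phi(nd)-S_n\log e.
    \label{HZ}
  \end{align}
  Consider the event $F=\{Y_0\le 2\}\cup\{\tau\le m_{Y_0}\}$ and put
  \begin{align*}
    U=
    \begin{cases}
      (0,Y_0) & \text{on } F,
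      \\
      (1,R_{Y_0}) & \text{on } F^c\cap\{Y_0\notin\Lambda_n\},
      \\
      2 & \text{on } F^c\cap\{Y_0\in\Lambda_n\}.
    \end{cases}
  \end{align*}
  Then $Z$ is a function of $(X_1^n,U)$. This is clear in the first
  case. In the second case, for $j=Y_0$ we have $m_j\le n$ and $w_j$ is
  a prefix of $X_1^n$. As $m_k\le m_j$ for $k\le j$, state $j$ is the
  $R_j$-th smallest $k\ge 3$ such that $w_k$ is a prefix of $X_1^n$. In
  the third case, $\tau>m_{Y_0}>n$, so $Z=X_1^n$.

  Let $\lambda_j=1+2\log j$. Give the values $(0,j)$, $(1,r)$, and $2$
  the weights $2^{-\lambda_j}/3$, $2^{-r}/3$, and $1/3$, whose total is
  at most $1$. Bounding entropy by cross entropy, we get
  \begin{align}
    \label{HU}
    H(U)\le\log 3+\sum_j\lambda_jP(Y_0=j,F)
    +\sum_{j\ge 3,\;j\notin\Lambda_n}\pi_jR_j.
  \end{align}
  In the first sum, states $1$ and $2$ contribute at most
  $\pi_1+3\pi_2\le 2$. States $j\ge 3$ with $\pi_j<j^{-2}$ contribute at
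  most $\sum_{j\ge 3}\lambda_jj^{-2}<3$. For the other states we have
  $m_j\le\lambda_j$ and, by (\ref{Fall}),
  \begin{align*}
    P(Y_0=j,F)=\sum_{i=j}^{j+m_j-1}(\pi_i-\pi_{i+1}).
  \end{align*}
  A fixed $i$ appears here for at most $\lambda_i$ states $j$, and each
  of them has $\lambda_j\le\lambda_i$. Since $\lambda_i^2\le 7i$, these
  states contribute at most $7\sum_ii(\pi_i-\pi_{i+1})=7$. As
  $\log 3+12<14$, the claim follows from (\ref{HZ}), (\ref{HU}), and
  Lemma \ref{lemUnifilar}(a).
\end{proof}

We will choose $f$ at random. Symbols $P_f$ and $\sred_f$ refer to this
choice, whereas entropies are always computed for a fixed labeling.

\begin{lemma}
  \label{lemCollision}
  Let $M\ge 2m$ be an integer and let $f(j)=\xi_{j\bmod M}$ for
  $j\ge 4$, where variables $\xi_i$ are independent and uniform on
  $\mathbb{X}$. If $j,k\ge 3$ and $j\not\equiv k\pmod M$ then
  $P_f(W_m(j)=W_m(k))=D^{-m}$. The same holds for all distinct
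  $j,k\ge 3$ if $f(4),f(5),\dots$ are independent and uniform.
\end{lemma}
\begin{proof}
  Regard the $m$ equations $\xi_{j+i}=\xi_{k+i}$ as edges of a graph on
  the residues modulo $M$. All edges have the form $x\to x+(k-j)$. Hence
  a cycle would require a whole coset of a nontrivial subgroup to lie
  in $\{j+1,\dots,j+m\}$. This is impossible, since every such coset
  meets each run of at least $M/2$ consecutive residues. So the graph
  is a forest with $m$ edges and the probability is $D^{-m}$. For the
  last claim, take $M>2(j+k+m)$.
\end{proof}

The second moment computation below is the one behind the leftover hash
lemma \cite{ILL89}. What matters here is that its errors are summable
over $n$, so that one labeling is good for all lengths.

\begin{proof*}{Theorem \ref{theoLower}}
  We fix $(f(1),f(2),f(3))=(0,1,0)$. Observe that
  \begin{align}
    \label{ES}
    \sred_fS_n=\sum_{j,k\in\Lambda_n}\pi_j\pi_k
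    \bigl[D^nP_f(W_n(j)=W_n(k))-1\bigr].
  \end{align}

  (i) Let $f(4),f(5),\dots$ be independent and uniform. Then $f$ is
  admissible almost surely. By Lemma \ref{lemCollision} we have
  $\sred_fR_j\le 1+\sum_kD^{-m_k}\le 2$, and only the terms with $j=k$
  remain in (\ref{ES}). Hence
  \begin{align*}
    \sred_f\sum_{n\ge 1}S_n
    \le\sum_j\pi_j\sum_{n:\,D^n\pi_j<1}D^n\pi_j\le\frac{D}{D-1}\le 2.
  \end{align*}
  Therefore $\sred_f\sup_n\delta_n\le 2+2\log e<5$. So some admissible
  labeling has $\delta_n<5$ for all $n$, and Lemma \ref{lemDecode}
  yields the claim.

  (ii) Fix $n$, put $M=D^n\ge 2n$, and take the periodic labeling of
  Lemma \ref{lemCollision}. States $j\ge 3$ outside $\Lambda_n$ satisfy
  $j\le M$ and $m_j\le n$. They are thus distinct modulo $M$ and again
  have $\sred_fR_j\le 2$. Next, each residue class carries at most
  $2/M$ of probability within $\Lambda_n$. Indeed, its first element in
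  $\Lambda_n$ has probability less than $1/M$, and each later element
  $k$ satisfies $\pi_k\le(\pi_{k-M+1}+\dots+\pi_k)/M$. So (\ref{ES})
  gives $\sred_fS_n\le 2$, and some periodic labeling has $\delta_n<5$.

  We make this labeling admissible by changing at most two labels of
  states greater than a number $J$. If $J>M+n$ then the numbers $R_j$
  in $\delta_n$ do not change, and each $Q_n(w)$ changes by at most
  $P(Y_0>J-n)$. We choose $J$ so large that still $\delta_n<5$ and that
  $2nd\,P(Y_0>J-2n)\le 1/2$. Then $G(n)\ge\Phi(nd)-19$.

  It remains to bound $G(2n)$ from above. Let $Z=Y_0$ if $Y_0\le M$ and
  $Z=M+1+(Y_0\bmod M)$ otherwise. By Lemma \ref{lemSpectrum},
  $H(Z)\le\Phi(nd)+1+c_0$. Let
  \begin{align*}
    F=\{Y_0>M,\,\tau\le 2n\}\cup\{Y_0>J-2n\},
  \end{align*}
  and put $U=X_1^{2n}$ on $F$ and $U=0$ on $F^c$. By (\ref{Fall}) and
  the inequality $4n^2d/D^n\le 9/2$,
  \begin{align*}
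    H(U)\le 1+2nd\,P(F)\le 1+4n^2d/D^n+1/2\le 6.
  \end{align*}
  If $Z\le M$ then $Z$ determines $Y_0$. If $Z>M$ then $X_1^{2n}$ is
  determined by $U$ on $F$ and, through periodicity, by $Z$ on $F^c$.
  Lemma \ref{lemUnifilar}(b) gives $G(2n)\le\Phi(nd)+8$. Hence
  $E(n)\ge\Phi(nd)-46$ by (\ref{EG}).
\end{proof*}

For Theorem \ref{theoAll} we need to split a concave function into
elementary pieces. The following lemma is a form of Strassen's theorem
on the increasing concave order \cite{Strassen65}. Since the means may
be infinite here, we prove it directly. We use the cutting procedure of
Chacon and Walsh \cite{ChaconWalsh76} and the decomposition into
two-point laws familiar from the Skorokhod embedding.

\begin{lemma}
  \label{lemSplit}
  Let $(\nu_\ell)_{\ell\ge 0}$ be a probability distribution, let
  $\Psi(t)=\sum_\ell\nu_\ell\min\{t,\ell\}$, and let $\gamma$ be a
  concave function on $[0,\infty)$ with $0\le\gamma\le\Psi$. Then there
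  are probability distributions $\mu_\ell$ of pairs
  $(a,\theta)\in\{0,\dots,\ell\}\times[0,1]$ such that for all integers
  $n\ge 0$,
  \begin{align}
    \label{Split}
    \gamma(n)=\sum_\ell\nu_\ell\int
    \min\{n,\,a+\theta(n-a),\,\ell\}\,\mathrm{d}\mu_\ell(a,\theta).
  \end{align}
\end{lemma}
\begin{proof}
  For $k=1,2,\dots$ let $\chi_k\ge\gamma$ be an affine function with
  $\chi_k(k)=\gamma(k)$. Put $\Psi_0=\Psi$ and
  $\Psi_k=\min\{\Psi_{k-1},\chi_k\}$. As $\chi_k(0)\ge 0$, the set where
  $\chi_k<\Psi_{k-1}$ is empty or an open interval $(t_1,t_2)$. If
  $t_2=\infty$ then $\chi_k$ is constant, because $\chi_k\ge 0$ and
  $\Psi(t)=o(t)$. Thus $\Psi_k$ is obtained by replacing $\Psi_{k-1}$ on
  $(t_1,t_2)$ with its chord, or with its value at $t_1$ if
  $t_2=\infty$. For fixed $t_1$ and $t_2$ this operation is linear, and
  it maps any nonnegative concave function on $[0,\infty)$ to a
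  nonnegative concave function that is not larger. Apply the same
  sequence of operations to each function $\min\{t,\ell\}$. In the
  decreasing limit we get concave functions $\gamma_\ell$ with
  $0\le\gamma_\ell(t)\le\min\{t,\ell\}$. By dominated convergence,
  $\sum_\ell\nu_\ell\gamma_\ell(n)=\lim_k\Psi_k(n)=\gamma(n)$.

  Fix $\ell$. The increments $\gamma_\ell(n)-\gamma_\ell(n-1)$ are
  nonincreasing, lie in $[0,1]$, and sum to at most $\ell$. Hence
  $\gamma_\ell(n)=\sum_b\rho_b\min\{n,b\}$ for a distribution $\rho$ on
  the nonnegative integers with mean at most $\ell$. Consequently,
  \begin{align*}
    v:=\sum_{a<\ell}\rho_a(\ell-a)\ge v':=\sum_{b>\ell}\rho_b(b-\ell).
  \end{align*}
  If $v'>0$ then, for all $a<\ell<b$, subtract from $\rho$ the
  distribution on $\{a,b\}$ with mean $\ell$, taken with weight
  $\rho_a\rho_b(b-a)/v$. This removes all mass above $\ell$ and a
  fraction $v'/v\le 1$ of the mass of each $a<\ell$. So $\rho$ is a
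  mixture of such two-point distributions and of point masses at
  $a\le\ell$. Under each of them, the mean of $\min\{n,\cdot\}$ is the
  integrand of (\ref{Split}), with $\theta=(\ell-a)/(b-a)$ and
  $\theta=0$ respectively.
\end{proof}

\begin{proof*}{Theorem \ref{theoAll}}
  For the converse, interpolate $G$ linearly and take
  $g(t)=\min\{G(t),\Phi(td)\}$. The claim then follows from Theorem
  \ref{theoUpper}.

  We pass to the direct part. Write $\Delta_n=\Phi(\log n)$. For
  $n\ge 2$ we have $\Delta_n\ge\Phi(1)>0$, so constants are
  $O(\Delta_n)$. By Lemma \ref{lemSpectrum}, any function of $Y_0$ with
  polynomially many values in $n$ has entropy $O(\Delta_n)$.

  Group the states into levels $T_\ell=\{j:D^\ell\le j<D^{\ell+1}\}$. Let
  $N$ be the level of $Y_0$, let $\nu_\ell=P(N=\ell)$, and define $\Psi$
  as in Lemma \ref{lemSplit}. We have $\pi_j\le D^{-\ell}$ on $T_\ell$
  and
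  $-\sum_{j\in T_\ell}\pi_j\log\pi_j\le\nu_\ell[(\ell+1)d-\log\nu_\ell]$.
  Hence
  \begin{align}
    \label{PhiPsi}
    d\Psi(n)\le\Phi(nd)\le d\Psi(n)+d+H(\min\{N,n\})
    =d\Psi(n)+O(\Delta_n).
  \end{align}
  Thus $\gamma=\min\{g/d,\Psi\}$ satisfies
  $g(n)=d\gamma(n)+O(\Delta_n)$. Let $\mu_\ell$ be the distributions
  given by Lemma \ref{lemSplit} for this $\gamma$.

  \emph{The labeling.} Put $f(2)=1$ and $f(j)=0$ for the other $j<D^2$.
  Cut each level $T_\ell$ with $\ell\ge 2$ into intervals of length
  $D^{\floor{\ell/2}}$, called \emph{sections}. For each section draw
  parameters $(a,\theta)$ independently from $\mu_\ell$, and replace
  $a=0$ with $a=1$. Cut the section further into \emph{segments} of
  length
  \begin{align*}
    s=D^{\floor{(\ell-a)/2}}.
  \end{align*}
  A state $j$ of the section is a \emph{tick} if
  $\floor{\theta j}>\floor{\theta(j-1)}$. Any $m$ consecutive states of
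  the section contain between $\theta m-1$ and $\theta m+1$ ticks. A
  state is \emph{fresh} if it is a tick or if fewer than $a$ states
  precede it in its segment. Fresh states receive independent uniform
  labels, and all other states receive $f(j)=f(j-a)$.

  Each label is therefore the label of a fresh state in the same
  segment and in the same residue class modulo $a$. Given the
  parameters, it follows that different segments have independent
  labels, that any $a$ or fewer consecutive labels in a section are
  independent and uniform, and that a fresh label is independent of all
  earlier ones. In particular, $f$ is admissible almost surely.

  Fix $n\ge 2$ and let $L$ be the least even integer with
  $D^{L/2}\ge n^4$, so that $n^8\le D^L<D^2n^8$. Call the states
  $j\ge D^L$ \emph{high}. They have $-\log\pi_j\ge\log n$, so
  \begin{align}
    \label{High}
    P(Y_0\ge D^L)\log n\le\Delta_n.
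  \end{align}
  Let $\Gamma$ be the set of high states $j$ such that $j+n$ lies in the
  section of $j$. This set is not random. By monotonicity of $\pi$, the
  last $n$ states of any interval of length $m$ carry at most a
  fraction $n/m$ of its probability. Hence the high states outside
  $\Gamma$ have total probability at most $n^{-3}$. For $j\in\Gamma$, in
  terms of the level and the parameters of its section, put
  \begin{align*}
    \phi_j=\min\{n,\,a+\theta(n-a),\,\ell\}, \qquad
    \Sigma_n=\sum_{j\in\Gamma}\pi_j\phi_j.
  \end{align*}
  Finally, let $Z=W_n(Y_0)$ if $Y_0\in\Gamma$ and $Z=0$ otherwise. We
  will compare $G(n)$, $H(Z)$, $d\Sigma_n$, and $d\gamma(n)$ in turn.

  \emph{Step 1: $G(n)=H(Z)+O(\Delta_n)$.} Let $F$ be the event that
  $Y_0$ is high and, moreover, $Y_0\notin\Gamma$ or $\tau\le n$. By
  (\ref{Fall}), $P(F)\le n^{-3}+n^{-7}$. Let $U=(\min\{Y_0,D^L\},U')$,
  where $U'=(Z,X_1^n)$ on $F$ and $U'=0$ on $F^c$. Then
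  $H(U')\le 1+P(F)(2nd+1)=O(1)$, so $H(U)=O(\Delta_n)$. Each value of
  $U$ either determines $Y_0$, or determines $(Z,X_1^n)$, or implies
  $Z=X_1^n$. Hence both parts of Lemma \ref{lemUnifilar} apply.

  \emph{Step 2: $H(Z)\le d\Sigma_n+O(\Delta_n)$.} For
  $j\in\Gamma\cap T_\ell$, let $\mathcal{W}_j$ be a smallest one among
  the following sets, all of which contain $W_n(j)$:
  \begin{itemize}
  \item the set $\mathbb{X}^n$;
  \item if $\ell<n$, the set $\{W_n(k):k\in T_\ell\}$, which has at most
    $D^{\ell+1}$ elements;
  \item if $a<n$ and $j+n$ lies in the segment of $j$, the set of words
    $x_1^n$ such that $x_i=x_{i-a}$ whenever $a<i\le n$ and $j+i$ is not
    a tick, which has at most $D^{a+\theta(n-a)+1}$ elements.
  \end{itemize}
  There are only $O(n^5)$ such sets altogether. Indeed, as in the
  geometric enumeration of Sturmian words \cite{BerstelPocchiola93},
  the pattern of ticks in the window is determined by the position of
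  the point $(y,\theta)\in[0,1]^2$, where $y=\theta j-\floor{\theta j}$,
  relative to the lines $y+\theta i=k$ with $0\le i,k\le n+1$. These
  $O(n^2)$ lines create $O(n^4)$ faces. The variable equal to
  $\mathcal{W}_{Y_0}$ on $\{Y_0\in\Gamma\}$ and to $\{0\}$ elsewhere has
  therefore entropy $O(\Delta_n)$. Conditioning on it, we obtain
  \begin{align*}
    H(Z)\le\sum_{j\in\Gamma}\pi_j\log|\mathcal{W}_j|+O(\Delta_n).
  \end{align*}
  If $j+n$ lies in the segment of $j$ then
  $\log_D|\mathcal{W}_j|\le\phi_j+1$. Otherwise, since
  $\phi_j\ge\min\{n,a\}$, we have
  $\log_D|\mathcal{W}_j|\le\min\{n,\ell\}+1\le\phi_j+1+(\ell-a)$. The
  states of the latter kind carry at most a fraction $\min\{1,n/s\}$ of
  the probability of their segment, and
  \begin{align*}
    (\ell-a)\min\{1,n/s\}\le(2\log_Ds+1)\min\{1,n/s\}=O(\log n)
  \end{align*}
  uniformly in $s$. Summing over the high segments and using
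  (\ref{High}) proves the claim.

  \emph{Step 3: almost surely, $H(Z)\ge d\Sigma_n-O(\Delta_n)$.} Put
  \begin{align*}
    Q(w)=\sum_{k\in\Gamma}\pi_k\boole{W_n(k)=w}, \qquad
    \Xi_n=\sum_{j\in\Gamma}\pi_jD^{\phi_j}Q(W_n(j)).
  \end{align*}
  Condition on all parameters and fix $j\in\Gamma\cap T_\ell$. We bound
  the expectation of $Q(W_n(j))$ by considering three kinds of states
  $k\in\Gamma$.

  State $k=j$ contributes $\pi_j\le D^{-\ell}\le D^{-\phi_j}$.

  Suppose that no segment meets both the window after $j$ and the
  window after $k$. Then $W_n(j)$ and $W_n(k)$ are independent. The
  first $\min\{n,a\}$ labels of $W_n(j)$ are independent and uniform,
  and the later ticks are fresh. So $W_n(j)$ takes each value with
  probability at most $D^{1-\phi_j}$, and these states $k$ together
  contribute at most $D^{1-\phi_j}$.

  The remaining states $k\ne j$ lie in the section of $j$ and satisfy
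  $|k-j|<n+s$. Since $s\le D^{\ell-a}$, their total probability is at
  most $2(n+s)D^{-\ell}\le 2(n+1)D^{-a}$. The equality $W_n(j)=W_n(k)$
  forces each tick in the window after $\max\{j,k\}$ to repeat a
  specified earlier label, which has probability at most
  $D^{1-\theta n}$. As $a+\theta n\ge\phi_j$, these states contribute at
  most $2(n+1)D^{1-\phi_j}$.

  Altogether, $\sred_f\Xi_n\le 1+D+2(n+1)D$. By the Markov inequality
  and the Borel--Cantelli lemma, almost surely $\Xi_n\le n^3$ for all
  large $n$. For such $n$, with $q=P(Y_0\in\Gamma)$, the Jensen
  inequality and (\ref{High}) give
  \begin{align*}
    H(Z)\ge-\sum_{j\in\Gamma}\pi_j\log Q(W_n(j))
    \ge d\Sigma_n-q\log\frac{\Xi_n}{q}
    \ge d\Sigma_n-3\Delta_n-1.
  \end{align*}

  \emph{Step 4: almost surely, $\Sigma_n=\gamma(n)+O(\Delta_n)$.}
  Compare $\sred_f\Sigma_n$ with (\ref{Split}). Replacing $a=0$ with
  $a=1$ changes the integrand by at most $1$. By (\ref{PhiPsi}), the
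  levels $\ell<L$ contribute at most
  $\Psi(L)\le\Phi(Ld)/d=O(\Delta_n)$. The high states outside $\Gamma$
  contribute at most $n\cdot n^{-3}$. Hence
  $\sred_f\Sigma_n=\gamma(n)+O(\Delta_n)$. Moreover, $\Sigma_n$ is a sum
  of independent terms, one for each high section $B$. The term for $B$
  lies between $0$ and $nP(Y_0\in B)$, and
  $P(Y_0\in B)\le D^{-L/2}\le n^{-4}$. So the variance of $\Sigma_n$ is
  at most $n^{-2}$. By the Chebyshev inequality and the Borel--Cantelli
  lemma, almost surely $|\Sigma_n-\sred_f\Sigma_n|\le 1$ for all large
  $n$.

  Combining the four steps, almost every labeling is admissible and
  satisfies $G(n)=d\gamma(n)+O(\Delta_n)=g(n)+O(\Delta_n)$.
\end{proof*}

\begin{proof*}{Proposition \ref{theoFamily}}
  Let $K$ be the index of the group containing $Y_0$, so that
  $P(K=m)=C/(m\log^\alpha m)$. We have
  \begin{align}
    \label{SelfInfo}
    -\log\pi_{Y_0}=(1+p)\log K+O(1+\log\log K)
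  \end{align}
  and $\sred\log\log K<\infty$. Comparing the sum with an integral, we
  find for $x\ge 1$ that
  \begin{align*}
    P(\log K>x)=\frac{C\ln 2}{\alpha-1}\,x^{1-\alpha}+O(2^{-x}).
  \end{align*}
  Consequently,
  \begin{align}
    \Phi(nd)
    &=(1+p)\int_0^{nd/(1+p)}P(\log K>x)\,\mathrm{d}x+O(1)
    \nonumber\\
    &=O(1)+
    \begin{cases}
      An^\beta, & \alpha<2,
      \\
      A\ln n, & \alpha=2.
    \end{cases}
    \label{PhiFamily}
  \end{align}
  If we only know that $r(m)=O(m^p)$ then (\ref{SelfInfo}) and
  (\ref{PhiFamily}) hold as upper bounds. In both cases Theorem
  \ref{theoUpper} yields the upper bounds on $E(n)$.

  Let $\alpha<2$. Iterating (\ref{EG}) and using $G(n)=o(n)$, we obtain
  \begin{align*}
    G(n)=\sum_{k=0}^\infty 2^{-k-1}E(2^kn).
  \end{align*}
  If $E(n)\ge cn^\beta$ for all large $n$ then
  $G(n)\ge cn^\beta/(2-2^\beta)$ for all large $n$. Theorem
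  \ref{theoUpper} then forces $c\le(2-2^\beta)A$, which is the second
  bound in (\ref{FamilyBounds}).

  The process of Theorem \ref{theoLower}(i) has $G(n)=\Phi(nd)+O(1)$. By
  (\ref{EG}) and (\ref{PhiFamily}), it satisfies
  $E(n)=(2-2^\beta)An^\beta+O(1)$ for $\alpha<2$ and
  $E(n)=A\ln n+O(1)$ for $\alpha=2$.

  Finally, for $\alpha<2$, choose integers $0=n_0<n_1<\dots$ such that
  $n_{k+1}\ge 2n_k$ and $n_k\Phi(n_{k+1}d)\le n_{k+1}$. Let $g$
  interpolate $\Phi(td)$ linearly between the points $n_k$. Then $g$ is
  concave, $g(t)\le\Phi(td)$, and the slope of $g$ on $[n_k,n_{k+1}]$ is
  at most $\Phi(n_{k+1}d)/n_{k+1}$. Hence
  $2g(n_k)-g(2n_k)\ge\Phi(n_kd)-1$. For the process given by Theorem
  \ref{theoAll} we get $E(n_k)\ge An_k^\beta-o(\log n_k)$, so
  $\limsup_nE(n)/n^\beta=A$.
\end{proof*}

\end{document}
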